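\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eye}{\mathbf{1}}
\newcommand{\G}{\bm{\mathcal{G}}}
\newcommand{\Gb}{\bar{\bm{\mathcal{G}}}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\uc}{\mathbf{u}_{\mathrm{c}}}
\newcommand{\yc}{\mathbf{y}_{\mathrm{c}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_T}
\newcommand{\nt}[1]{\| #1\|_{2T}^{2}}
\newcommand{\sumi}{\sum_{i\in\mathcal{N}}}

\title{\bf A Short Proof of Very Strict Passivity\\ for Matrix-Gain-Scheduled Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Moalemi and Forbes on gain-scheduling very strictly passive (VSP) subcontrollers with scheduling matrices $\Ph_i(t)$. One identity is evaluated at the output of the controller and then at its input. This treats input, output, and very strict passivity together, and removes a factor of one half from the original VSP indices. The hypothesis is that $\sum_i\Ph_i^\tr(t)\Ph_i(t)$ is positive definite and bounded, uniformly in time. No individual matrix needs full rank. Uniformity is implicit in the original proof, and the theorem is false without it. For VSP subcontrollers and a schedule that is a prescribed function of time, the hypothesis is shown to be necessary as well as sufficient.
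\end{abstract}

\section{Introduction}

By the passivity theorem, a very strictly passive (VSP) controller in negative feedback with a passive plant yields an $\mathcal{L}_2$-stable loop \cite{Brogliato}. The guarantee survives any modeling error that leaves the plant passive. To use it in gain-scheduled control, where subcontrollers designed for different operating points are blended, it must be known that blending preserves the VSP property.

For scalar scheduling signals, input strict passivity of the scheduled controller is established in \cite{Damaren}, very strict passivity in \cite{ForbesDamaren}, and QSR-dissipativity in \cite{Anderson}. In \cite{MF}, Moalemi and Forbes extend the VSP result to \emph{scheduling matrices}. Their proof has three parts. An input estimate is derived from a lemma on the full rank scheduling matrices and the Rayleigh inequality. An output estimate is derived by stacking the matrices, applying the Rayleigh inequality twice, and dividing by a singular value, which is then bounded through a trace. Finally, the two estimates are averaged. The architecture is extended to QSR-dissipative systems in \cite{MFQSR}, where Lemma~2 again uses the stacking argument.

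Related facts are known in other settings. Multiplying the input of a passive system by a matrix, and the output by its transpose, preserves passivity \cite[Proposition~2.11]{Sepulchre}. Sums of such compositions preserve cocoercivity, the incremental form of output strict passivity \cite[Proposition~4.12]{BC}. The constant given there involves the norm of each matrix separately, and can be smaller than that of \cite{MF} by a factor equal to the number of subcontrollers. For rational transfer matrices with a common input and output index, and constant scheduling matrices whose Gram matrices sum to the identity, preservation of the VSP property is the matrix-convexity result in \cite[Theorem~1.8(v)]{AL}.

The contribution of this paper is a proof of the theorem of \cite{MF} in two displayed estimates. The identity that expresses the power supplied to the controller remains true when the input is replaced by any other signal. Replacing it by the \emph{output} gives the output estimate after completing one square, and the subcontroller inequalities are then summed once. The argument uses no preliminary lemma, rank, singular value, stacked matrix, or averaging step. The devices are classical: the identity is the one behind \cite{Damaren,MF,Sepulchre}, and the square is a weighted form of the usual proof that an operator and its adjoint have the same norm.

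One point in the statement of \cite{MF} needs care. Its hypotheses are imposed pointwise or on finite intervals, whereas passivity indices must be positive and independent of the horizon. Read literally, the statement has counterexamples. The passivity inequalities of \cite{MF} are recovered here on every horizon under the original hypotheses, and the VSP property is proved under uniform bounds. A converse shows that, for prescribed schedules, these bounds hold in every case in which the conclusion of \cite{MF} is true.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} describes the controller. The proof, the converse, and the comparison with \cite{MF} are in Section~\ref{sec:main}. Two schedules are examined in Section~\ref{sec:example}, and Section~\ref{sec:closing} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The identity matrix is $\eye$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|_2$. For symmetric matrices, $\mbf{A}\preceq\mbf{B}$ means $\mbf{z}^\tr\mbf{A}\mbf{z}\le\mbf{z}^\tr\mbf{B}\mbf{z}$ for all $\mbf{z}$. Signals and scheduling matrices are piecewise continuous on $\mathbb{R}_{\ge0}$.

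\subsection{Definitions}
\begin{definition}[Extended Signal Space \cite{Marquez}]
For $T\ge0$, let $\ip{\mbf{u}}{\mbf{y}}=\int_0^T\mbf{u}^\tr(t)\mbf{y}(t)\,\mathrm{d}t$ and $\nt{\mbf{u}}=\ip{\mbf{u}}{\mbf{u}}$. The space $\mathcal{L}_{2e}$ consists of the signals with $\nt{\mbf{u}}<\infty$ for every $T$.
\end{definition}

\begin{definition}[Strict Passivity \cite{Marquez}]\label{def:vsp}
Let $\G:\mathcal{L}_{2e}\to\mathcal{L}_{2e}$. Suppose that there are constants $\beta\le0$ and $\delta,\varepsilon\ge0$ such that $\mbf{y}=\G\mbf{u}$ satisfies
\[
\ip{\mbf{u}}{\mbf{y}}\ge\beta+\delta\nt{\mbf{u}}+\varepsilon\nt{\mbf{y}},
\qquad \forall\mbf{u}\in\mathcal{L}_{2e},\quad\forall T\ge0.
\]
Then $\G$ is \emph{passive} with \emph{indices} $\delta$ and $\varepsilon$. It is \emph{input strictly passive} (ISP) if $\delta>0$, \emph{output strictly passive} (OSP) if $\varepsilon>0$, and VSP if both indices are positive.
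\end{definition}

\section{Problem Formulation}\label{sec:problem}

\subsection{Matrix-Gain-Scheduling Architecture}
Let $\mathcal{N}=\{1,\dots,N\}$. For $i\in\mathcal{N}$, let $\mbf{y}_i=\G_i\mbf{u}_i$ be a subcontroller, possibly nonlinear or time-varying, that satisfies
\begin{equation}\label{eq:sub}
\ip{\mbf{u}_i}{\mbf{y}_i}\ge\beta_i+\delta_i\nt{\mbf{u}_i}+\varepsilon_i\nt{\mbf{y}_i},
\qquad\forall\mbf{u}_i\in\mathcal{L}_{2e},\quad\forall T\ge0,
\end{equation}
with $\beta_i\le0$ and $\delta_i,\varepsilon_i\ge0$. When $\G_i$ is said to be ISP, OSP, or VSP, the corresponding indices in \eqref{eq:sub} are taken to be positive. The gain-scheduled controller $\Gb:\uc\mapsto\yc$ of \cite{MF} is
\begin{equation}\label{eq:arch}
\mbf{u}_i(t)=\Ph_i(t)\uc(t),\qquad
\yc(t)=\sumi\alpha_i\Ph_i^\tr(t)\mbf{y}_i(t),
\end{equation}
where $\alpha_i>0$ and $\Ph_i(t)\in\mathbb{R}^{n\times n}$. As in \cite{MF}, each $\Ph_i$ is assumed throughout to be bounded on every interval $[0,T]$, so multiplication by $\Ph_i$ or $\Ph_i^\tr$ preserves $\mathcal{L}_{2e}$.

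The matrices may depend on the plant state or on other signals. In that case $\Ph_i(t)$ is the value along a trajectory, and the bounds below are required along each trajectory with the same constants. The schedule is \emph{prescribed} if the functions $\Ph_i(\cdot)$ do not depend on $\uc$.

\subsection{Scheduling Matrix Properties}
In \cite{MF}, the schedule is called \emph{active} if at each time some $\Ph_i(t)$ is nonzero, and \emph{strongly active} if at each time some $\Ph_i(t)$ is invertible. The conditions used here concern the single matrix
\[
\mbf{S}(t)=\sumi\Ph_i^\tr(t)\Ph_i(t).
\]

\begin{definition}[Uniform Bounds]\label{def:uniform}
The schedule is
\begin{itemize}
\item \emph{uniformly nondegenerate} if there is $a>0$ with $\mbf{S}(t)\succeq a\eye$ for almost all $t\ge0$, and
\item \emph{uniformly bounded} if there is $b>0$ with $\mbf{S}(t)\preceq b\eye$ for almost all $t\ge0$.
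\end{itemize}
\end{definition}

At a fixed time, these are the two bounds that define a generalized frame \cite{Sun}.

\section{Main Contribution}\label{sec:main}

Theorem~\ref{thm:main} contains the whole argument, and Corollary~\ref{cor:MF} puts it in the form of \cite{MF}. Theorem~\ref{thm:converse} is the converse and is not used in the proof of either.

\subsection{Passivity Properties of the Gain-Scheduled Controller}
By the formula for $\yc$ in \eqref{eq:arch},
\begin{equation}\label{eq:id}
\ip{\mbf{v}}{\yc}=\sumi\alpha_i\ip{\Ph_i\mbf{v}}{\mbf{y}_i},
\qquad\forall\mbf{v}\in\mathcal{L}_{2e}.
\end{equation}

\begin{theorem}\label{thm:main}
Let the subcontrollers satisfy \eqref{eq:sub}, and let $T\ge0$. Suppose that $\delta,\varepsilon\ge0$ satisfy, for almost all $t\in[0,T]$,
\begin{subequations}\label{eq:cond}
\begin{align}
\sumi\alpha_i\delta_i\,\Ph_i^\tr(t)\Ph_i(t)&\succeq\delta\eye,\label{eq:cond-in}\\
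\varepsilon\sumi\frac{\alpha_i}{\varepsilon_i}\,\Ph_i^\tr(t)\Ph_i(t)&\preceq\eye.\label{eq:cond-out}
\end{align}
\end{subequations}
Condition \eqref{eq:cond-out} is omitted if $\varepsilon=0$, and otherwise includes the requirement that all $\varepsilon_i>0$. Then, for every $\uc\in\mathcal{L}_{2e}$,
\begin{equation}\label{eq:main}
\ip{\uc}{\yc}\ge\sumi\alpha_i\beta_i+\delta\nt{\uc}+\varepsilon\nt{\yc}.
\end{equation}
\end{theorem}

\begin{proof}
If $\varepsilon>0$, expand $\nt{\varepsilon_i\mbf{y}_i-\varepsilon\Ph_i\yc}\ge0$ and sum with weights $\alpha_i/\varepsilon_i$. By \eqref{eq:id} with $\mbf{v}=\yc$, followed by \eqref{eq:cond-out},
\begin{equation}\label{eq:out}
\sumi\alpha_i\varepsilon_i\nt{\mbf{y}_i}
\ \ge\ 2\varepsilon\nt{\yc}-\varepsilon^2\sumi\frac{\alpha_i}{\varepsilon_i}\nt{\Ph_i\yc}
\ \ge\ \varepsilon\nt{\yc}.
\end{equation}
If $\varepsilon=0$, the inequality between the outer terms is trivial. Now \eqref{eq:id} with $\mbf{v}=\uc$ and \eqref{eq:sub} give
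\[
\ip{\uc}{\yc}\ \ge\ \sumi\alpha_i\beta_i
+\underbrace{\sumi\alpha_i\delta_i\nt{\Ph_i\uc}}_{\ge\,\delta\nt{\uc}\text{ by \eqref{eq:cond-in}}}
+\underbrace{\sumi\alpha_i\varepsilon_i\nt{\mbf{y}_i}}_{\ge\,\varepsilon\nt{\yc}\text{ by \eqref{eq:out}}}.\qedhere
\]
\end{proof}

With $a$ and $b$ as in Definition~\ref{def:uniform}, set $\delta_{\min}=\min_i\alpha_i\delta_i$, $\varepsilon_{\min}=\min_i\alpha_i\varepsilon_i$, $\alpha_{\max}=\max_i\alpha_i$, and
\begin{equation}\label{eq:indices}
\hat\delta=\delta_{\min}\,a,\qquad
\bar\varepsilon=\frac{\varepsilon_{\min}}{\alpha_{\max}^2\,b}.
\end{equation}

\begin{corollary}\label{cor:MF}
The gain-scheduled controller $\Gb$ is
\begin{enumerate}
\item ISP with indices $(\hat\delta,0)$ if each $\G_i$ is ISP and the schedule is uniformly nondegenerate,
\item OSP with indices $(0,\bar\varepsilon)$ if each $\G_i$ is OSP and the schedule is uniformly bounded, and
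\item VSP with indices $(\hat\delta,\bar\varepsilon)$ if each $\G_i$ is VSP and the schedule has both properties.
\end{enumerate}
In each case, if the bounds on $\mbf{S}$ are known only on $[0,T]$, with $a=0$ permitted, then \eqref{eq:main} holds with the stated indices for that $T$.
\end{corollary}

\begin{proof}
The stated indices satisfy \eqref{eq:cond}, because $\alpha_i\delta_i\ge\delta_{\min}$ and, in cases 2 and 3, $\alpha_i/\varepsilon_i=\alpha_i^2/(\alpha_i\varepsilon_i)\le\alpha_{\max}^2/\varepsilon_{\min}$.
\end{proof}

\begin{theorem}\label{thm:converse}
Fix any VSP subcontrollers and a prescribed schedule. If $\Gb$ is ISP, the schedule is uniformly nondegenerate. If $\Gb$ is OSP, the schedule is uniformly bounded. Hence $\Gb$ is VSP if and only if the schedule has both properties.
\end{theorem}

\begin{proof}
An OSP system with constants $\beta$ and $\varepsilon$ satisfies
$2\ip{\mbf{u}}{\mbf{y}}\le\varepsilon^{-1}\nt{\mbf{u}}+\varepsilon\nt{\mbf{y}}\le\varepsilon^{-1}\nt{\mbf{u}}+\ip{\mbf{u}}{\mbf{y}}-\beta$, so
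\begin{equation}\label{eq:upper}
\ip{\mbf{u}}{\mbf{y}}\le\varepsilon^{-1}\nt{\mbf{u}}-\beta.
\end{equation}
Take $\mbf{v}=\uc$ in \eqref{eq:id}. If $\Gb$ is ISP with constants $\beta$ and $\delta$, apply \eqref{eq:upper} to each $\G_i$. If $\Gb$ is OSP with constants $\beta$ and $\varepsilon$, apply \eqref{eq:sub} to each $\G_i$ and \eqref{eq:upper} to $\Gb$. The results are, respectively,
\begin{align*}
\beta+\delta\nt{\uc}&\le\sumi\alpha_i\left(\varepsilon_i^{-1}\nt{\Ph_i\uc}-\beta_i\right),\\
\sumi\alpha_i\left(\beta_i+\delta_i\nt{\Ph_i\uc}\right)&\le\varepsilon^{-1}\nt{\uc}-\beta.
\end{align*}
Let all $\Ph_i$ be continuous at $t$, as is the case for almost every $t$. Fix $T>t$ and $\mbf{z}\in\mathbb{R}^n$. Let $\uc$ equal $\mbf{z}/h$ on $[t,t+h]$ and zero elsewhere. Multiplying by $h$ and letting $h\downarrow0$ removes the constant terms and leaves, respectively,
\[
\delta\|\mbf{z}\|_2^2\le\sumi\frac{\alpha_i}{\varepsilon_i}\|\Ph_i(t)\mbf{z}\|_2^2,
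\qquad
\sumi\alpha_i\delta_i\|\Ph_i(t)\mbf{z}\|_2^2\le\frac{1}{\varepsilon}\|\mbf{z}\|_2^2.
\]
Thus $a=\delta\min_i(\varepsilon_i/\alpha_i)$ and $b=1/(\varepsilon\delta_{\min})$ serve in the two cases. The last assertion follows from Corollary~\ref{cor:MF}.
\end{proof}

\subsection{Discussion}

\emph{Recovery of the original estimates.} Let $\nu_i(t)$ be the smallest singular value of $\Ph_i(t)$, and let $\bm{\Psi}=[\Ph_1^\tr\ \cdots\ \Ph_N^\tr]$. The indices in \cite{MF} are those in \eqref{eq:indices} with
\begin{equation}\label{eq:theirs}
a=\inf_{t\in[0,T]}\sumi\nu_i^2(t),\qquad
b=\sup_{t\in[0,T]}\|\bm{\Psi}(t)\|_2^2.
\end{equation}
These numbers bound $\mbf{S}$ on $[0,T]$, since $\Ph_i^\tr\Ph_i\succeq\nu_i^2\eye$ and $\mbf{S}=\bm{\Psi}\bm{\Psi}^\tr$. Moreover, $0<b<\infty$ for an active schedule. Cases 1 and 2 of Corollary~\ref{cor:MF} therefore give the inequalities of \cite[Theorems~1 and~2]{MF} for every $T$, under the original hypotheses. Case 3 gives the VSP inequality of \cite[Section~IV-B]{MF}, with $(\hat\delta,\bar\varepsilon)$ in place of $(\hat\delta/2,\bar\varepsilon/2)$. Singular values and the stacked matrix enter only in this translation of notation.

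\emph{The need for uniformity.} Passing from these inequalities to Definition~\ref{def:vsp} requires the numbers in \eqref{eq:theirs} to stay away from zero and infinity as $T$ grows. Strong activity and boundedness on finite intervals do not ensure this. Take $N=n=\alpha_1=1$, and let $\G_1$ be the identity, which is VSP with $\beta_1=0$ and $\delta_1=\varepsilon_1=1/2$. The schedule $\Phi_1(t)=e^{-t}$ is bounded and strongly active. However, $u_{\mathrm{c}}\equiv1$ gives $\ip{u_{\mathrm{c}}}{y_{\mathrm{c}}}\le1/2$ and $\nt{u_{\mathrm{c}}}=T$, so $\Gb$ is not ISP. Likewise, $\Phi_1(t)=1+t$ is strongly active and bounded on finite intervals, but $\Gb$ is not OSP by Theorem~\ref{thm:converse}. The second example is excluded in \cite{MFQSR}, where the upper bound is imposed on all of $\mathbb{R}_{\ge0}$.

The hypotheses of \cite{MF} must therefore be read uniformly in $T$, and they then imply those of Corollary~\ref{cor:MF}. If indices that depend on the horizon are acceptable, a continuous, strongly active schedule suffices. Indeed, $\mbf{z}^\tr\mbf{S}(t)\mbf{z}$ is then continuous and positive on the compact set where $t\in[0,T]$ and $\|\mbf{z}\|_2=1$.

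\section{Application Example}\label{sec:example}

\subsection{The Two-Link Robot Schedule}
The robot controller of \cite[Section~V]{MF} uses
\[
\Ph_1=\begin{bmatrix}2s_1+4s_2&0\\0&s_1\end{bmatrix},\qquad
\Ph_2=s_2\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
\Ph_3=\begin{bmatrix}s_3+2s_2&0\\0&s_3\end{bmatrix}.
\]
The signals $s_i$ take values in $[0,1]$ and satisfy
\[
s_1=1-\left(\tfrac{t}{3}\right)^4\text{ on }[0,2],\qquad
s_2=1-\left(\tfrac{t-3}{2.8}\right)^4\text{ on }[2,5.4],\qquad
s_3=1-\left(\tfrac{t-7.5}{2.5}\right)^4\text{ on }[5.4,7],
\]
with $s_3=1$ for $t>7$. Each displayed expression exceeds $2/5$ on its interval, so $\max_is_i(t)>2/5$ for all $t\ge0$. The eigenvalues of $\Ph_2^\tr\Ph_2$ are $s_2^2(3\pm\sqrt5)/2$, which lie in $[s_2^2/4,\,3]$. Hence $\Ph_i^\tr\Ph_i\succeq(s_i^2/4)\eye$ for each $i$, and
\[
\tfrac{1}{25}\eye\preceq\mbf{S}(t)\preceq(36+3+9)\eye,\qquad\forall t\ge0.
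\]
Corollary~\ref{cor:MF} applies with $a=1/25$ and $b=48$. This schedule preserves the VSP property, as asserted in \cite{MF}.

\subsection{A Schedule with No Full Rank Matrix}
Let $N=n\ge2$ and $\alpha_i=1$, and let $\Ph_i$ be the orthogonal projection onto the $i$th coordinate axis. Suppose that all subcontrollers are VSP with indices $(\delta_0,\varepsilon_0)$. The schedule is not strongly active, but $\mbf{S}=\eye$, so $\Gb$ is VSP with the same indices $(\delta_0,\varepsilon_0)$. Bounding each matrix by its norm, as in \cite[Proposition~4.12]{BC}, would give only the output index $(\sum_i\|\Ph_i\|_2^2/\varepsilon_0)^{-1}=\varepsilon_0/N$.

\section{Closing Remarks}\label{sec:closing}
The passivity estimates of \cite{MF} follow from the identity \eqref{eq:id}, used once at $\yc$ and once at $\uc$. They show that scheduling VSP subcontrollers gives a VSP controller whenever $\sum_i\Ph_i^\tr(t)\Ph_i(t)$ stays between two positive multiples of the identity for almost all $t$. For prescribed schedules, this condition is also necessary, whichever VSP subcontrollers are used.

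\end{document}
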